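\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\sign}{sign}

\title{Polynomial List Replicability for Adaptive Statistical Query Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
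\maketitle

\begin{abstract}
A learner is \emph{$L$-list replicable} if, on each distribution, nearly all of its runs end in one of $L$ accurate hypotheses.
Dixon, Pavan, Vander Woude, and Vinodchandran \cite{DPVV} showed that a concept class learnable from $k$ non-adaptive statistical queries has lists of size $k+1$.
For $k$ adaptive queries they obtained $2^k$, and they asked whether this exponential gap is necessary.

We show that it is not, unless the tolerance $\tau$ is doubly exponentially small.
Every class that is PAC learnable from $k$ adaptive queries has lists of size $O(k^4\log^4(2/\tau))$, over any domain and at every accuracy.
The shared randomness needed for exact replication drops from $O(k\log k)$ to $O(\log k+\log\log(2/\tau))$ bits.
The proof builds on Ngo and Kim's certificates for statistical algorithms \cite{NK}.
For arbitrary statistical tasks over a finite domain $\Z$, we obtain lists of size $\mathrm{poly}(\log k,\log|\Z|,1/\tau)$.
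We also show that general tasks and partial concept classes over large domains do require exponential lists.
\end{abstract}

\section{Introduction}

Two groups that run the same learning algorithm on independent samples from one population will usually obtain different hypotheses.
Both may be accurate, but the second group cannot confirm the work of the first by comparing results.
Impagliazzo, Lei, Pitassi, and Sorrell \cite{ILPS} showed that many algorithms can be redesigned so that the two results are identical, provided the groups share a random string.

Dixon, Pavan, Vander Woude, and Vinodchandran \cite{DPVV} introduced two measures of how much coordination this takes.
The first is the \emph{list size}: the number of hypotheses that can appear when nothing is shared.
The second is the \emph{seed length}: the number of random bits that must be shared to single out one hypothesis.\footnote{They call the shared string a certificate. We call it a seed, and keep the word ``certificate'' for the proofs of \cite{NK}.}
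They bounded both measures for concept classes that are learnable in the Statistical Query (SQ) model \cite{Kearns}.
If the learner makes $k$ \emph{non-adaptive} queries, the $k$ answers can be rounded jointly, giving lists of size $k+1$ and seeds of length $O(\log k)$.

Most SQ learners, however, choose each query after seeing the previous answers.
Once two runs round an answer differently, they go on to ask different questions, and there is no common vector of answers to round.
Rounding one answer at a time gives lists of size $2^k$ and seeds of length $O(k\log k)$.
Dixon et al.\ left open whether this exponential gap between adaptively and non-adaptively learnable classes is necessary.

\paragraph{This Work.}
We show that adaptivity has only a polynomial cost for PAC learning.
The list size is polynomial in the number of bits that the SQ learner receives, and the seed length is logarithmic in that number.
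This is a special feature of learning: for general statistical tasks, we show that the bound $2^k$ is exactly right.

\paragraph{Replication through Certificates.}
Our starting point is recent work of Ngo and Kim \cite{NK} on delegation of learning.
They observe that the sequence of answers given to an adaptive SQ algorithm certifies its output.
A verifier replays the algorithm on these answers to recover the queries, and then tests all of them in a single batch.
Two properties of this certificate matter to us.
First, it can be checked from $O(\log k)$ samples at constant tolerance.
Second, it is \emph{universally sound}: if it passes the check, the output is good for the verifier's distribution, whichever distribution was used to produce it.

We use the first property to shorten seeds.
We use the second by running the learner, on purpose, on distributions other than the true one, including distributions that no concept could have labeled.

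\subsection{Our Contributions}

As in the transformations of \cite{DPVV}, the SQ algorithms that we start from are deterministic.
The informal statements below take the failure probability to be a small constant when they refer to seeds.

\paragraph{Short Lists for PAC Learning.}
In Section~\ref{sec:pac}, we answer the question of Dixon et al.

\begin{result}\label{res:pac}
Suppose a concept class $\C$ can be learned to error $1/4$, under every distribution, from $k$ adaptive queries of tolerance $\tau$.
Let $s=k\log(2/\tau)$.
For every $\alpha>0$, the class $\C$ can be learned replicably to error $\alpha$ with the following complexities.
\begin{itemize}
\item List size: $O(s^4)$.
\item Seed length: $4\log s+O(1)$.
\item Sample complexity: $\tilde O(s^5/\alpha)$.
\end{itemize}
\end{result}

None of these bounds depends on the domain, and the first two do not depend on $\alpha$.
The lists have polynomial size even when $\tau=2^{-\mathrm{poly}(k)}$.
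An exponential gap can survive only if $\tau\le 2^{-2^{\Omega(k)}}$, where estimating a single query takes doubly exponentially many samples.

\paragraph{Short Lists for Every SQ Algorithm.}
The proof of Theorem~\ref{res:pac} uses a transformation that applies to any statistical task, which we give in Section~\ref{sec:general}.

\begin{result}\label{res:general}
Suppose a task over a finite data domain $\Z$ can be solved with $k$ adaptive queries of tolerance $\tau$, and let $\Lambda=\log|\Z|/\tau^2$.
Then it can be solved with lists of size
\[
L=O\bigl(\Lambda\cdot\min\{k\log(2k),\ \Lambda\log^2(2k\Lambda)\}\bigr),
\]
and with seeds of length $\log L+O(1)$.
\end{result}

For a fixed domain and tolerance, this bound grows polylogarithmically in the number of adaptive queries.

\paragraph{Where the Gap Is Real.}
In Section~\ref{sec:limits}, we show that Theorem~\ref{res:general} must depend on $\Lambda$.
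We also show that Theorem~\ref{res:pac} fails for partial concepts \cite{AHHM}, which may be undefined on some points.

\begin{result}\label{res:lower}
For $\tau\le1/4$ and $n\ge16\log(1/\tau)$, some task over $n$-bit data is solvable with $k$ adaptive queries of tolerance $\tau$, but requires lists of size $\min\{2^k,\,n/(25\tau^2)\}$.
Moreover, some partial concept class is learnable to error $\eps$ from $k$ adaptive queries of tolerance $\eps/k$, but requires lists of size more than $2^{k-2}$.
\end{result}

In this range of parameters, whenever $\log k\le\Lambda$, the logarithm of the worst-case list size is therefore $\Theta(\min\{k,\log\Lambda\})$.
Finally, we consider learning under one known distribution on unlabeled points.

\begin{result}\label{res:fixed}
Under a fixed marginal, a class learnable to error $\eps$ from $k$ adaptive queries of tolerance $\tau$ has lists of size $O(k\log(2/\tau))$ at error $O(\eps)$.
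The dependence on $\tau$ cannot be removed: with a small enough tolerance, $k$ queries learn a class that requires lists of size $2^{k-2}$.
\end{result}

\subsection{Technical Overview and Discussion of Results}

We first use a long seed to make a prover output the same \emph{certificate} on most samples, and then we shorten the seed.
With only $L$ possible seeds, a learner that shares nothing can try all of them and report a certificate that appears on a clear majority of its samples.
Each seed contributes at most one such certificate, so the list has size $L$.

To shorten the seed, we use Newman's argument from communication complexity \cite{Newman}.
This is a union bound over inputs, whereas correctness is a statement about a continuum of distributions.
The verifier resolves the mismatch.
The event that two runs produce the same certificate \emph{and that it is accepted} depends only on the seed and on $O(m)$ data points, where $m$ is the sample size of one run.
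A table of $O(m\log|\Z|)$ seeds therefore serves all distributions at once.

\paragraph{Making the Prover Stable.}
It remains to make $m$ small.
Our first prover adds noise to each answer.
Our second never answers a query from the data.
It generates certificates from a proxy distribution, and consults the data only to accept a certificate or to object to one of its answers.
Each objection moves the proxy closer to the truth, so there are $O(\Lambda)$ of them.
For both provers, we compare the run on a sample with an ideal run on the true distribution.
The chain rule for relative entropy evaluates the sample only on the queries of the ideal run, and these are independent of the sample.

\paragraph{Certificates as Fingerprints.}
To remove the domain from the bound, take a point $x$ and run the learner on the distribution that labels $x$ by a fair coin.
The learner promises nothing on this input, but it still produces a certificate, from which we form an $O(s)$-bit fingerprint of $x$.
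If two points have the same fingerprint, their common certificate is also accepted by a verifier who sees them with opposite labels.
Universal soundness then implies that no concept separates them.
So the domain has only $2^{O(s)}$ distinguishable points.

To remove the accuracy from the bound, we exchange the roles of data and queries.
We convert labeled examples into a distribution over certificates whose hypotheses, on average, vote for the correct label.
We then apply Theorem~\ref{res:general} with certificates as the data and with one query per fingerprint.
There are exponentially many such queries, which is why we need the polylogarithmic dependence on their number.

\paragraph{What Remains Open.}
We do not know whether the factor $\log(2/\tau)$ in Theorem~\ref{res:pac} is necessary, as it is in Theorem~\ref{res:fixed}, and we do not claim that the exponent $4$ is optimal.
The learner of Theorem~\ref{res:pac} is improper, and it is efficient in samples but not in time.
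Section~\ref{sec:provers} gives a time-efficient variant of Theorem~\ref{res:general} with lists of size $O(\Lambda k^2)$.

\subsection{Related Works}

\paragraph{Lists and Seeds.}
List replicability was also studied by Chase, Moran, and Yehudayoff \cite{CMY}, who showed it to be equivalent to global stability; our extraction of a list from frequent outputs follows theirs.
Hopkins and Moran \cite{HM} related global stability to seed length.
The general list bounds of \cite{BLM,GKM} are at least exponential in the Littlestone dimension, so they do not yield Theorem~\ref{res:pac}.
Recent work relates list size to sign-rank \cite{BHH26}, and determines the tradeoff between list size and samples for the non-adaptive task of bias estimation \cite{CBPV}.
Hoza and Klivans \cite{HK} save randomness across adaptive estimates, with a seed that grows linearly in their number.
Closest to our use of Newman's argument is the work of Zhang \cite{Zhang}, who shortens shared seeds with finite lookup tables in replicable realizable learning.

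\paragraph{Stability under Adaptivity.}
Correlated sampling is an established route to replicability \cite{GKM,BGH}.
Our second prover combines private multiplicative weights \cite{HR} with the exponential mechanism \cite{MT}.
Feldman \cite{Feldman} uses multiplicative weights to characterize SQ complexity, and Ngo and Kim use the exponential mechanism for private verification.
Interactive verification of SQ algorithms goes back to Mutreja and Shafer \cite{MS}.
Banihashem et al.\ \cite{BBE} prove that replicable composition against an adaptive adversary needs quadratically many samples.
That bound does not apply to our provers, which know the whole algorithm in advance.

\paragraph{Geometric and Combinatorial Tools.}
The fingerprint lemma is a cut-and-paste argument, like the communication lower bound for equality.
Representing concepts as majority votes through the minimax theorem is standard (see \cite{MY}), and averaging hypotheses before rounding appears in \cite{BHH25}.
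Our lower bounds use the topological method of \cite{DPVV,CMY,CCMY}.
The two halves of Theorem~\ref{res:fixed} adapt constructions from approximation theory, due to Cohen, DeVore, Petrova, and Wojtaszczyk \cite{CDPW} and to Krieg, Novak, and Ullrich \cite{KNU}.

\section{Preliminaries}

We write $\log$ for the binary logarithm, $\TV$ for total variation distance, and $\KL$ for relative entropy in nats.
We identify a sample with its empirical distribution.
All queries and hypotheses are assumed to be measurable.

\subsection{The Statistical Query Model}

A \emph{query} on a data domain $\Z$ is a function $q:\Z\to[-1,1]$, and $q(D)$ is its mean under $D$.
A \emph{goal} $\G$ specifies a family of \emph{promised} distributions and, for each of them, a set $\G(D)$ of good outputs.

\begin{definition}[SQ Algorithm]
Let $k\ge1$ and $\tau\in(0,1]$.
A \emph{$(k,\tau)$-SQ algorithm for $\G$} is a deterministic algorithm $\A$ that makes $k$ adaptive queries, with the following guarantee.
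If $D$ is promised and every query $q$ receives an answer in $[-1,1]$ within $\tau$ of $q(D)$, then the output lies in $\G(D)$.
\end{definition}

We may assume that $\A$ makes exactly $k$ queries and produces an output on every sequence of answers, by supplying dummy queries and a default output where needed.

For a concept class $\C\subseteq\{\pm1\}^\X$, \emph{PAC learning $\C$ to error $\eps$} is the following goal on $\Z=\X\times\{\pm1\}$.
The promised distributions are those of $(x,c(x))$, where $c\in\C$ and $x$ has an arbitrary distribution.
A hypothesis $h:\X\to\{\pm1\}$ is good if $\Pr_{(x,y)\sim D}[h(x)\ne y]\le\eps$.

\subsection{Certificates for SQ Algorithms}

Divide $[-1,1]$ into $\lceil8/\tau\rceil$ equal intervals, and let $\Gamma$ be the set of their midpoints, so that $|\Gamma|\le9/\tau$.
Let $\rd(u)$ be the point of $\Gamma$ nearest to $u\in\R$, with ties broken upward.
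For all $u\in\R$ and $v\in[-1,1]$, we have $|\rd(u)-v|\le|u-v|+\tau/8$.

A \emph{certificate} for $\A$ is a sequence $\pi=(a_1,\dots,a_k)\in\Gamma^k$.
Replaying $\A$ on these answers determines queries $q_1^\pi,\dots,q_k^\pi$ and an output $h^\pi$.
The \emph{discrepancy} of $\pi$ on $D$ is
\[
\disc(\pi,D)=\max_{i\le k}\,|a_i-q_i^\pi(D)|.
\]

\begin{proposition}[Ngo and Kim \cite{NK}, restated]\label{prop:cert}
Fix a certificate $\pi$ and a distribution $D$.
\begin{enumerate}
\item[(a)] \emph{Universal soundness.} If $D$ is promised and $\disc(\pi,D)\le\tau$, then $h^\pi\in\G(D)$.
\item[(b)] \emph{Batch verification.} If $S\sim D^m$, then $|\disc(\pi,S)-\disc(\pi,D)|\le\tau/4$ except with probability $2k e^{-m\tau^2/32}$.
\end{enumerate}
\end{proposition}

Part (a) is the correctness guarantee of $\A$.
Part (b) is Hoeffding's inequality, with a union bound over the $k$ queries that $\pi$ determines.

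\subsection{Replicability}

\begin{definition}[Lists and Seeds \cite{DPVV}]
Consider an algorithm that takes a fixed number of i.i.d.\ samples from $D$.
\begin{itemize}
\item It is \emph{$(L,\delta)$-list replicable for $\G$} if, for every promised $D$, some set of at most $L$ elements of $\G(D)$ contains its output with probability at least $1-\delta$.
\item It is \emph{$(\ell,\delta)$-seed replicable for $\G$} if it also takes a seed $r\in\{0,1\}^\ell$, and the following holds for every promised $D$. For at least a $1-\delta$ fraction of seeds $r$, there is an $h_r\in\G(D)$ that it outputs with probability at least $1-\delta$.
\end{itemize}
The \emph{list complexity} of $\G$ is the least $L$ such that an $(L,\delta)$-list replicable algorithm exists for every $\delta>0$.
\end{definition}

We allow private coins.
They can be removed from a seed replicable algorithm by returning its most likely output given the sample and the seed; by Markov's inequality, this at most doubles $\delta$.

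We use two standard facts.

\begin{proposition}[Correlated Sampling \cite{KT}]\label{prop:cs}
For every finite set $Y$, there are a random variable $\omega$ and a function $\mathsf{CS}$ such that, for all distributions $P,Q$ on $Y$, the value $\mathsf{CS}(P,\omega)$ has law $P$, and $\Pr[\mathsf{CS}(P,\omega)\neq\mathsf{CS}(Q,\omega)]\le2\TV(P,Q)$.
\end{proposition}

\begin{proposition}[Frequency Estimation]\label{prop:dkw}
Given $R$ i.i.d.\ draws from a distribution on a finite set, the empirical frequency of every element is within $0.1$ of its probability, except with probability $2e^{-R/200}$.
\end{proposition}

The second fact follows by ordering the set and applying the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} with error $0.05$.

\section{Short Lists for Every SQ Algorithm}\label{sec:general}

In this section, $\A$ is a $(k,\tau)$-SQ algorithm for a goal $\G$ over a finite domain $\Z$ with $|\Z|\ge2$.
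We begin with the property that we need from a prover.

\begin{definition}[Stable Prover]
A \emph{prover} is a function $\Pi(D,\omega)\in\Gamma^k$ of an arbitrary distribution $D$ on $\Z$ and a random variable $\omega$.
It is \emph{$(m,\beta)$-stable} if the following hold for every $D$.
\begin{itemize}
\item \emph{Accuracy:} $\Pr_\omega[\disc(\Pi(D,\omega),D)>\tau/2]\le\beta$.
\item \emph{Agreement:} $\Pr_{\omega,\,S\sim D^m}[\Pi(S,\omega)\ne\Pi(D,\omega)]\le\beta$.
\end{itemize}
\end{definition}

\subsection{From Stable Provers to Lists}

A stable prover may use any amount of randomness.
The next lemma replaces that randomness by a small table that does not depend on $D$.

\begin{lemma}\label{lem:table}
Suppose there is an $(m,\beta)$-stable prover, where $\beta\le1/200$ and $m\ge32\tau^{-2}\ln(2k/\beta)$.
Let $L$ be the least power of two that exceeds $4m\log|\Z|/\beta$.
Then $\G$ has
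\begin{enumerate}
\item[(a)] for every $\delta\in(0,1/2]$, an $(L,\delta)$-list replicable algorithm using $O(m\log(L/\delta))$ samples;
\item[(b)] a $(\log L,130\beta)$-seed replicable algorithm using $O(m\log(1/\beta))$ samples.
\end{enumerate}
\end{lemma}

\begin{proof}
For $U=(S,S')\in\Z^m\times\Z^m$, define $B_\omega(U)$ as follows.
Compute $\pi=\Pi(S,\omega)$, return $\pi$ if $\disc(\pi,S')\le3\tau/4$, and return $\bot$ otherwise.

\emph{Soundness:}
Fix any $\omega$ and $D$.
By Proposition~\ref{prop:cert}(b), a certificate with $\disc(\pi,D)>\tau$ is returned with probability at most $\beta$ over $U\sim D^{2m}$.
Thus, for promised $D$ and every $\omega$,
\begin{equation}\label{eq:sound}
\Pr_U[B_\omega(U)=\pi]>1/2\quad\Longrightarrow\quad h^\pi\in\G(D).
\end{equation}

\emph{Completeness:}
The certificate $\pi^*=\Pi(D,\omega)$ is independent of $U$.
Accuracy, agreement, and Proposition~\ref{prop:cert}(b) give $\Pr_{\omega,U}[B_\omega(U)\ne\pi^*]\le3\beta$.
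Let $F_\omega(U,U')$ be $0$ if $B_\omega(U)=B_\omega(U')\ne\bot$, and $1$ otherwise.
For every $D$ and independent $U,U'\sim D^{2m}$, we obtain
\begin{equation}\label{eq:complete}
\E_{\omega,U,U'}F_\omega(U,U')\le6\beta.
\end{equation}

\emph{Choosing the table:}
The function $F$ does not refer to $D$.
Fix a pair $(U,U')$, let $p=\E_\omega F_\omega(U,U')$, and draw $\omega_1,\dots,\omega_L$ independently.
The sum $N=\sum_jF_{\omega_j}(U,U')$ satisfies $\E 2^N=(1+p)^L\le2^{2pL}$.
Hence $\Pr[N\ge(2p+\beta)L]\le2^{-\beta L}$.
There are $|\Z|^{4m}<2^{\beta L}$ pairs, so we can fix $\omega_1,\dots,\omega_L$ such that
\[
\frac1L\sum_{j=1}^LF_{\omega_j}(U,U')\le2\E_\omega F_\omega(U,U')+\beta\qquad\text{for all }U,U'.
\]

Now take any $D$ and average this inequality over $U,U'\sim D^{2m}$.
By \eqref{eq:complete}, the result is at most $13\beta$.
Call an index $j$ \emph{sharp} if $\E_{U,U'}F_{\omega_j}(U,U')\le0.1$.
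By Markov's inequality, the fraction of indices that are not sharp is at most $130\beta<1$.
A sharp index has $\sum_{\pi\in\Gamma^k}\Pr_U[B_{\omega_j}(U)=\pi]^2\ge0.9$, so it returns some one certificate with probability at least $0.9$.

\emph{The algorithms:}
For (a), draw $R=\lceil200\ln(2L/\delta)\rceil$ independent copies of $U$, and evaluate every $B_{\omega_j}$ on all of them.
Find the first $j$ for which some certificate $\pi$ has frequency at least $0.8$, and output $h^\pi$.
By Proposition~\ref{prop:dkw} and a union bound over $j$, all frequencies are accurate to within $0.1$ with probability at least $1-\delta$.
On this event, the search succeeds because a sharp index exists, and the output lies in
\[
\bigl\{h^\pi:\ \Pr_U[B_{\omega_j}(U)=\pi]>1/2\text{ for some }j\le L\bigr\}.
\]
This set has at most $L$ elements, and all of them are good by \eqref{eq:sound}.

For (b), the seed specifies $j$.
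Evaluate $B_{\omega_j}$ on $\lceil200\ln(2/\beta)\rceil$ independent copies of $U$, and output $h^\pi$ for the most frequent certificate $\pi$.
If $j$ is sharp, then with probability at least $1-\beta$ this is its certificate of probability at least $0.9$.
The corresponding output is good by \eqref{eq:sound}.
\end{proof}

\subsection{Two Stable Provers}\label{sec:provers}

We describe each prover by a randomized process that is given a distribution $D$ and outputs a certificate.
Let $P_D$ be the law of this certificate, and set $\Pi(D,\omega)=\mathsf{CS}(P_D,\omega)$.
By Proposition~\ref{prop:cs} and the inequalities of Pinsker and Jensen, agreement holds as soon as
\begin{equation}\label{eq:kl}
\E_{S\sim D^m}\KL(P_D\,\|\,P_S)\le\beta^2/2.
\end{equation}

\begin{lemma}[The Noisy Prover]\label{lem:noisy}
For $\beta\in(0,1)$, there is an $(m,\beta)$-stable prover with $m=\lceil32k\ln(2k/\beta)/(\tau\beta)^2\rceil$.
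\end{lemma}

\begin{proof}
Run $\A$ and answer its $i$-th query $q_i$ with $\rd(q_i(D)+\xi_i)$.
Here the $\xi_i$ are independent centered Gaussians of variance $\sigma^2=\tau^2/(32\ln(2k/\beta))$.

\emph{Accuracy:}
Each $|\xi_i|$ exceeds $\tau/4$ with probability at most $\beta/k$.
If none does, the discrepancy is at most $3\tau/8$.

\emph{Agreement:}
Rounding cannot increase relative entropy, so the chain rule gives
\[
\KL(P_D\,\|\,P_S)\le\E_{\pi\sim P_D}\sum_{i=1}^k\frac{(q_i^\pi(D)-q_i^\pi(S))^2}{2\sigma^2}.
\]
On the right, $\pi$ is independent of $S$.
The expectation over $S$ is thus at most $k/(2\sigma^2m)\le\beta^2/2$, which is \eqref{eq:kl}.
\end{proof}

The second prover uses $D$ only to judge certificates that were produced from another distribution.

\begin{protocol}[The Proxy Prover]\label{prot:proxy}
Set $T=\lfloor128\ln|\Z|/\tau^2\rfloor+1$ and $\lambda=(8/\tau)\ln((2k+1)T/\beta)$.
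Let $Q_1$ be uniform on $\Z$.
For $t=1,\dots,T$:
\begin{enumerate}
\item \emph{Prove.} Run $\A$, answering each query $q$ with $\rd(q(Q_t))$. Call the resulting certificate $\pi_t$.
\item \emph{Verify.} There are $2k+1$ options. The option \textsf{accept} has score $\tau/4$. For each $i\le k$ and each sign, the \emph{objection} $f=\pm q_i^{\pi_t}$ has score $f(D)-f(Q_t)$. Choose an option with probability proportional to $\exp(\lambda\cdot\text{score})$.
\item \emph{Update.} On \textsf{accept}, output $\pi_t$ and halt. On objection $f$, set $Q_{t+1}(z)\propto Q_t(z)e^{\tau f(z)/8}$.
\end{enumerate}
If no certificate is accepted, output $\pi_T$.
\end{protocol}

\begin{lemma}\label{lem:proxy}
For $\beta\in(0,1)$, Protocol~\ref{prot:proxy} gives an $(m,\beta)$-stable prover with $m=\lceil T\lambda^2/\beta^2\rceil$.
\end{lemma}

\begin{proof}
\emph{Accuracy:}
An option whose score is more than $\tau/8$ below the maximum is chosen with probability at most $e^{-\lambda\tau/8}=\beta/((2k+1)T)$.
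With probability at least $1-\beta$, no such option is ever chosen.
Assume that this is the case.

Every chosen objection $f$ then has $f(D)-f(Q_t)\ge\tau/8$.
Writing $\eta=\tau/8$, Hoeffding's lemma gives
\[
\KL(D\|Q_t)-\KL(D\|Q_{t+1})=\eta f(D)-\ln\E_{Q_t}e^{\eta f}\ge\eta\bigl(f(D)-f(Q_t)\bigr)-\frac{\eta^2}2\ge\frac{\tau^2}{128}.
\]
Since $\KL(D\|Q_1)\le\ln|\Z|$, there are fewer than $T$ objections, and some $\pi_t$ is accepted.
In that round every objection has score at most $3\tau/8$.
Therefore $\disc(\pi_t,D)\le\disc(\pi_t,Q_t)+3\tau/8\le\tau/2$.

\emph{Agreement:}
Fix a history of $t-1$ objections.
It determines $Q_t$, $\pi_t$, and the available options, without reference to the input distribution.
Let $p$ and $p'$ be the laws of the next option on inputs $D$ and $S$, respectively.
Put $\Delta_o=f(S)-f(D)$ if option $o$ is the objection $f$, and $\Delta_o=0$ if it is \textsf{accept}.
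Then $p'_o\propto p_oe^{\lambda\Delta_o}$, so
\[
\KL(p\|p')=\ln\sum_op_oe^{\lambda\Delta_o}-\lambda\sum_op_o\Delta_o.
\]
We have $\E_S\Delta_o=0$ and, by Hoeffding's lemma, $\E_Se^{\lambda\Delta_o}\le e^{\lambda^2/(2m)}$.
Jensen's inequality gives $\E_S\KL(p\|p')\le\lambda^2/(2m)$.

The chain rule weights these terms by the probabilities of the histories on input $D$, which do not depend on $S$.
The output is a function of the history.
Hence $\E_S\KL(P_D\|P_S)\le T\lambda^2/(2m)\le\beta^2/2$.
\end{proof}

We can now state the main theorem of this section.

\begin{theorem}[Formal Statement of Theorem~\ref{res:general}]\label{thm:general}
Let $\G$ have a $(k,\tau)$-SQ algorithm over a finite domain $\Z$ with $|\Z|\ge2$.
Put $\Lambda=\log|\Z|/\tau^2$ and $M=\min\{k\log(2k),\,\Lambda\log^2(2k\Lambda)\}$.
There is an $L=O(\Lambda M)$ such that, for every $\delta\in(0,1/2]$, the goal $\G$ has
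\begin{itemize}
\item an $(L,\delta)$-list replicable algorithm using $O(M\tau^{-2}\log(L/\delta))$ samples;
\item a $(\log L+O(\log(1/\delta)),\delta)$-seed replicable algorithm using $M\tau^{-2}\,\mathrm{poly}(1/\delta)$ samples.
\end{itemize}
\end{theorem}

\begin{proof}
The better of Lemmas~\ref{lem:noisy} and~\ref{lem:proxy} gives $m=O(M\tau^{-2}\beta^{-2}\log^2(1/\beta))$ for $\beta\le1/200$.
Both values of $m$ are at least $32\tau^{-2}\ln(2k/\beta)$.
Apply Lemma~\ref{lem:table}(a) with $\beta=1/200$, and Lemma~\ref{lem:table}(b) with $\beta=\delta/130$.
\end{proof}

\paragraph{A Time-Efficient Variant.}
Correlated sampling over $\Gamma^k$ may take exponential time.
It can be avoided by using the randomly shifted rounding of \cite{ILPS}.
Let $\kappa\in[2\tau/9,\tau/4]$ be the spacing of $\Gamma$, let $\omega=(\xi_1,\dots,\xi_k)$ be uniform on $[-\kappa/2,\kappa/2]^k$, and answer the $i$-th query with $\rd(q_i(D)+\xi_i)$.
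The discrepancy is always at most $\tau/4$.
The $i$-th query of the run on $D$ is independent of $S$ and $\xi_i$.
Its rounded answers under $D$ and $S$ therefore differ with probability at most $\E|q_i(S)-q_i(D)|/\kappa\le1/(\kappa\sqrt m)$.
So this prover is stable with $m=O(k^2/(\tau\beta)^2)$, and Lemma~\ref{lem:table} gives lists of size $O(\Lambda k^2)$.
Given the table as advice, the resulting algorithm consists of polynomially many runs of $\A$, query evaluations, and arithmetic operations.

\section{Short Lists for PAC Learning}\label{sec:pac}

We now fix a class $\C\subseteq\{\pm1\}^\X$ over an arbitrary domain, and a $(k,\tau)$-SQ algorithm $\A$ that PAC learns $\C$ to error $1/4$.
Let $s=k\log(2/\tau)$, so that $\log|\Gamma^k|=O(s)$.
We first reduce the domain to a finite set, and then turn labeled examples into a distribution over certificates.

\subsection{Certificates as Fingerprints}

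\begin{lemma}\label{lem:fingerprint}
The domain $\X$ can be partitioned into at most $2|\Gamma|^{2k}$ parts so that every $c\in\C$ is constant on every part.
\end{lemma}

\begin{proof}
For $x\in\X$, let $D_x$ be uniform on $\{(x,+1),(x,-1)\}$.
Run $\A$, answering each query $q$ with $\rd(q(D_x))$, and let $\pi_x$ be the resulting certificate.
The \emph{fingerprint} of $x$ is
\[
\Bigl(\pi_x,\ \ \bigl(\rd(q_i^{\pi_x}(x,+1))\bigr)_{i\le k},\ \ h^{\pi_x}(x)\Bigr).
\]
It takes at most $2|\Gamma|^{2k}$ values, and we partition $\X$ accordingly.

Suppose that $x$ and $x'$ have the same fingerprint, with common certificate $\pi$, and that some $c\in\C$ has $c(x)=+1$ and $c(x')=-1$.
Then the uniform distribution $D$ on $\{(x,+1),(x',-1)\}$ is promised.
The second components of the fingerprints agree, so for every $i$,
\[
|q_i^\pi(D)-q_i^\pi(D_{x'})|=\tfrac12\,|q_i^\pi(x,+1)-q_i^\pi(x',+1)|\le\tau/8.
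\]
Since $\disc(\pi,D_{x'})\le\tau/8$, we get $\disc(\pi,D)\le\tau/4$.
By universal soundness, $h^\pi$ has error at most $1/4$ on $D$.
But the third components say that $h^\pi(x)=h^\pi(x')$, so its error on $D$ is exactly $1/2$.
This is a contradiction.
\end{proof}

Let $\X_0$ contain one representative of each part, so that $\log|\X_0|=O(s)$.
A learner can replace each sample point by its representative, learn a hypothesis on $\X_0$, and extend it to be constant on the parts.
By Lemma~\ref{lem:fingerprint}, this preserves both the promise and the error.
From now on, we take the domain to be $\X_0$.

\subsection{Certificates as Data}

For a distribution $W$ on certificates, define its \emph{vote} by $v_W(x)=\E_{\pi\sim W}h^\pi(x)$.

\begin{lemma}\label{lem:vote}
For every $c\in\C$, there is a distribution $W_c$ on $\Gamma^k$ such that $c(x)v_{W_c}(x)\ge1/2$ for all $x\in\X_0$.
Moreover, $\log|\C|=O(s^2)$.
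\end{lemma}

\begin{proof}
Let $\mu$ be any distribution on $\X_0$.
Running $\A$ on the rounded true answers for $\mu$ and $c$ gives a certificate $\pi$ with $\E_{x\sim\mu}[c(x)h^\pi(x)]\ge1/2$.
Both $\X_0$ and $\Gamma^k$ are finite, so the minimax theorem gives $W_c$.

Now draw $t=\lceil8\ln(2|\X_0|)\rceil$ certificates independently from $W_c$.
At each $x$, their hypotheses fail to have a strict majority for $c(x)$ with probability at most $e^{-t/8}\le1/(2|\X_0|)$.
So some $t$ certificates determine $c$, and $|\C|\le|\Gamma|^{kt}=2^{O(s^2)}$.
\end{proof}

\begin{lemma}\label{lem:sampler}
For every $\alpha\in(0,1/2]$, there is a procedure that takes $n_0=O((s^2+\log(1/\alpha))/\alpha)$ examples and outputs a certificate, with the following property.
Let $W$ be the law of its output on examples from a promised distribution $D$.
If $u:\X_0\to\R$ satisfies $\|u-v_W\|_\infty\le1/4$, then $\sign(u)$ has error at most $\alpha$ on $D$.
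\end{lemma}

\begin{proof}
Draw $n_0=\lceil(12/\alpha)\ln(12|\C|/\alpha)\rceil$ examples, choose a consistent concept $\hat c\in\C$ by a fixed rule, and output $\pi\sim W_{\hat c}$.
The error of $\hat c$ exceeds $\alpha/12$ with probability at most $|\C|e^{-n_0\alpha/12}\le\alpha/12$.
Its expected error is therefore at most $\alpha/6$.

Let $c$ be the target concept, and let $p(x)=\Pr[\hat c(x)\ne c(x)]$.
Then $\E_xp(x)\le\alpha/6$, so $p(x)<1/6$ outside a set of probability at most $\alpha$.
At every point where $p(x)<1/6$, Lemma~\ref{lem:vote} gives
\[
c(x)v_W(x)\ge\tfrac12(1-p(x))-p(x)>\tfrac14,
\]
and hence $c(x)u(x)>0$.
\end{proof}

\begin{theorem}[Formal Statement of Theorem~\ref{res:pac}]\label{thm:pac}
Suppose a $(k,\tau)$-SQ algorithm PAC learns $\C$ to error $1/4$, and let $s=k\log(2/\tau)$.
There is an $L=O(s^4)$ such that, for all $\alpha,\delta\in(0,1/2]$, PAC learning $\C$ to error $\alpha$ has
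\begin{itemize}
\item an $(L,\delta)$-list replicable algorithm using $O\bigl(s^3(s^2+\log(1/\alpha))\log(s/\delta)/\alpha\bigr)$ examples;
\item a $(4\log s+O(\log(1/\delta)),\delta)$-seed replicable algorithm using $s^3(s^2+\log(1/\alpha))\,\mathrm{poly}(1/\delta)/\alpha$ examples.
\end{itemize}
\end{theorem}

\begin{proof}
Consider an auxiliary goal over the data domain $\Z'=\Gamma^k$.
Every distribution $W$ is promised, and a vector $u\in[-1,1]^{\X_0}$ is good if $\|u-v_W\|_\infty\le1/4$.
This goal has an $(|\X_0|,1/4)$-SQ algorithm: for each $x\in\X_0$, ask the query $\pi\mapsto h^\pi(x)$, and output the vector of answers.

Apply Theorem~\ref{thm:general} to this algorithm.
Here $\Lambda=16\log|\Gamma^k|=O(s)$ and $\log(2|\X_0|\Lambda)=O(s)$.
Thus $M=O(s^3)$ and $L=O(s^4)$.

Generate each sample for the resulting algorithm by running the procedure of Lemma~\ref{lem:sampler} on $n_0$ fresh examples.
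These samples are i.i.d.\ from a distribution $W$ that is determined by $D$ and $\alpha$.
When the algorithm returns $u$, output $\sign(u)$, with $\sign(0)=+1$.
This last step is deterministic, so it preserves both forms of replicability.
By Lemma~\ref{lem:sampler}, it maps good vectors to hypotheses of error at most $\alpha$.
The sample bounds are those of Theorem~\ref{thm:general} multiplied by $n_0$.
\end{proof}

\section{Beyond PAC Learning: Where the Gap Is Real}\label{sec:limits}

Our lower bounds use the correspondence between replicable algorithms and open covers \cite{DPVV,CCMY}.
We use it in the following form.

\begin{lemma}\label{lem:cover}
Let $K$ be compact, and let $w\mapsto D_w$ be a map from $K$ to promised distributions that is continuous in total variation.
For each output $h$, let $O_h\subseteq K$ be an open set containing every $w$ with $h\in\G(D_w)$.
Suppose $\G$ has either an $(L,\delta)$-list replicable algorithm with $\delta<1/(L+1)$, or a $(\log L,\delta)$-seed replicable algorithm with $\delta<1/2$.
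Then $K$ has a finite cover by open sets $U_h\subseteq O_h$ such that each point lies in at most $L$ of them.
\end{lemma}

\begin{proof}
The sample size is fixed, so the probability of each output is continuous in $w$.
In the list case, let $U_h$ be the set of $w$ at which $h$ has probability greater than $\delta$.
Such an $h$ must belong to the list for $D_w$, and some member of that list has probability at least $(1-\delta)/L>\delta$.
In the seed case, let $U_h$ be the set of $w\in O_h$ at which $h$ has probability greater than $1/2$ under some seed.
Each seed accounts for at most one $h$ at a given $w$, and some seed accounts for a good one.
In both cases, compactness gives a finite subcover.
\end{proof}

Consequently, each lower bound $L$ on list complexity below also gives a lower bound of $\log L$ on seed length.
We combine the lemma with three classical facts about finite open covers.
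\begin{itemize}
\item \emph{Knaster--Kuratowski--Mazurkiewicz.} If sets $U_i\subseteq\{w:w_i>0\}$, for $i\le N$, cover the probability simplex in $\R^N$, then all $N$ of them share a point.
\item \emph{Fan} \cite{Fan,CCMY}. If the unit sphere of $\R^N$ is covered by sets that contain no antipodal pair, then some point lies in more than $N/2$ of them.
\item \emph{Lebesgue.} If a $d$-dimensional cube is covered by sets none of which meets two opposite faces, then some point lies in at least $d+1$ of them.
\end{itemize}

\subsection{General Tasks and Partial Concepts}

Both constructions walk down a complete binary tree of depth $t$.
We write $v0$ and $v1$ for the children of a node $v$.
Given a probability vector $w$ on the leaves, let $w(v)$ be the total weight below $v$.
Call a node \emph{$u$-admissible} if every non-root node on the path to it has weight at least that of its sibling minus $u$.
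Along such a path, $w(v)+u$ decreases by a factor of at most $2$ in each step.
So for $0\le u\le2^{-t}$, every $u$-admissible leaf $\ell$ satisfies
\begin{equation}\label{eq:leaf}
w(\ell)\ge2^{-t}(1+u)-u\ge4^{-t}.
\end{equation}

\begin{theorem}[Formal Statement of Theorem~\ref{res:lower}, General Tasks]
Let $k\ge1$ and $\tau\le1/4$, and let $n\ge16\log(1/\tau)$ be an integer.
Some goal over a domain of size at most $2^n$ has a $(k,\tau)$-SQ algorithm, but has list complexity at least $\min\{2^k,n/(25\tau^2)\}$.
\end{theorem}

\begin{proof}
We first construct many queries whose means can be set independently.
Let $J=\lfloor1/(4\tau^2)\rfloor\ge1/(5\tau^2)$, let $n'=\lfloor n/2\rfloor\ge2n/5$, and let $\rho=1/\sqrt{3J}>\tau$.
Take a multiset $\Omega$ of vectors in $\{\pm1\}^J$ whose uniform distribution has unbiased, $4$-wise independent coordinates.
The standard construction from cubic polynomials gives $|\Omega|\le(2J)^4\le2^{n/2}$.
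Set $\Z=\Omega\times\{\pm1\}^{n'}$ and $q_{j,i}(a,x)=a_jx_i$.

For $\theta\in\R^J$ and uniform $a\in\Omega$, we have $\E\langle\theta,a\rangle^2=\|\theta\|_2^2$ and $\E\langle\theta,a\rangle^4\le3\|\theta\|_2^4$.
By H\"older's inequality,
\[
\E|\langle\theta,a\rangle|\ge\|\theta\|_2/\sqrt3\ge\rho\|\theta\|_1.
\]
The left side is the support function of the compact convex set $\{\E_a[y_a\,a]:y\in[-1,1]^\Omega\}$, so this set contains $[-\rho,\rho]^J$.
Keeping $a$ uniform and choosing the conditional mean of each $x_i$ given $a$, we obtain for every $b\in\{\pm1\}^{J\times n'}$ a distribution $D^b$ with $q_{j,i}(D^b)=\rho b_{j,i}$.
Extend $D^b$ multilinearly to $b\in[-1,1]^{J\times n'}$.
The extension is continuous and satisfies the same identity.

Let $t=\min\{k,\lfloor\log(Jn'+1)\rfloor\}$.
Assign a distinct query $q_v$ among the $q_{j,i}$ to each internal node $v$ of the tree.
The algorithm starts at the root, and moves from $v$ to $v1$ if the answer to $q_v$ is nonnegative, and to $v0$ otherwise.
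The goal is to output a leaf that this algorithm can reach on $\tau$-accurate answers.

For a probability vector $w$ on the leaves, let $b_v$ be $2^t(w(v1)-w(v0))$ clipped to $[-1,1]$.
Set the unused coordinates of $b$ to zero, and let $D_w=D^b$.
Since $\rho>\tau$, a move to $v1$ requires $b_v>-1$, and a move to $v0$ requires $b_v<1$.
Every good leaf $\ell$ is therefore $2^{-t}$-admissible, and $w(\ell)>0$ by \eqref{eq:leaf}.
Apply Lemma~\ref{lem:cover} with $O_\ell=\{w:w(\ell)>0\}$.
By the Knaster--Kuratowski--Mazurkiewicz theorem, the list complexity is at least $2^t\ge\min\{2^k,Jn'/2\}$, and $Jn'/2\ge n/(25\tau^2)$.
\end{proof}

For a class of partial concepts, PAC learning is defined as before, except that $x$ must be supported where the target is defined.

\begin{theorem}[Formal Statement of Theorem~\ref{res:lower}, Partial Concepts]
For every $k\ge2$, there is a finite partial concept class with the following properties, for all $\eps\in(0,1/2)$.
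A $(k,\eps/k)$-SQ algorithm PAC learns it to error $\eps$, and the list complexity of this goal exceeds $2^{k-2}$.
\end{theorem}

\begin{proof}
Let $t=k-1$, and let $\X$ be the set of nonzero vectors with one coordinate in $\{-1,0,1\}$ for each leaf.
Say that $x$ \emph{occupies} a node if $x_\ell\ne0$ for some leaf $\ell$ below it.
A concept is specified by a preferred child of each internal node and a sign $b_\ell$ for each leaf.
It gives $x$ the label $y\in\{\pm1\}$ if
\begin{enumerate}
\item[(i)] whenever $x$ occupies an internal node, it also occupies the preferred child; and
\item[(ii)] $x_\ell\in\{0,yb_\ell\}$ for every leaf $\ell$.
\end{enumerate}
At most one $y$ qualifies because $x\ne0$.
If none does, the concept is undefined at $x$.

\emph{The learner:}
Let $o(v)$ be the probability that $x$ occupies $v$.
Then $o(\text{root})=1$, and $\max\{o(v0),o(v1)\}=o(v)$ by (i).
At node $v$, use one query to estimate $o(v1)-o(v0)$, and move to the child that the answer favors.
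After $t$ queries we reach a leaf $\ell$ with $o(\ell)\ge1-t\tau>\tau$, where $\tau=\eps/k$.
The query $yx_\ell$ has mean $b_\ell o(\ell)$, so its answer reveals $b_\ell$.
The hypothesis $\sign(b_\ell x_\ell)$ has error at most $t\tau\le\eps$.

\emph{The lower bound:}
Let $K=\{w\in\R^{2^t}:\|w\|_1=1\}$.
For $w\in K$, sample from $D_w$ as follows.
Draw $u$ uniformly from $[0,2^{-t}]$ and $y$ uniformly from $\{\pm1\}$.
Set $x_\ell=y\sign(w_\ell)$ if $\ell$ is $u$-admissible for the weights $|w|$, and $x_\ell=0$ otherwise.
The heavier child of an admissible node is admissible, so $x$ occupies exactly the admissible nodes.
Hence $D_w$ is labeled by the concept that prefers heavier children and has signs $\sign(w_\ell)$.

To check continuity, let $\|w-w'\|_1=\gamma<4^{-t}$, and use the same $(u,y)$ for both distributions.
The admissible leaves coincide unless $u$ falls in one of at most $2^{t+1}$ intervals of length at most $\gamma$.
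Their signs coincide by \eqref{eq:leaf}.
Thus $\TV(D_w,D_{w'})\le2^{2t+1}\gamma$.

Finally, $D_{-w}$ is $D_w$ with the label flipped, so the errors of any hypothesis $h$ on the two distributions sum to $1$.
The open set $O_h$ on which $h$ has error below $1/2$ therefore contains no antipodal pair.
Lemma~\ref{lem:cover} and Fan's theorem show that the list complexity exceeds $2^t/2=2^{k-2}$.
\end{proof}

\subsection{Learning under a Fixed Marginal}

We finish with the model in which $x$ is promised to have a known distribution $\mu$.
The upper bound uses the encoder of \cite{CDPW}.
It also uses the rounding theorem of \cite{DPVV}: for every $d$ and $\gamma>0$, there are an $r>0$ and a map $\R^d\to\R^d$ that moves each point by at most $\gamma$ and takes at most $d+1$ values on each ball of radius $r$.

\begin{theorem}[Formal Statement of Theorem~\ref{res:fixed}, Upper Bound]
If a $(k,\tau)$-SQ algorithm learns $\C$ to error $\eps>0$ under $\mu$, then learning $\C$ to error $49\eps$ under $\mu$ has list complexity $O(k\log(2/\tau))$.
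\end{theorem}

\begin{proof}
Let $H=\{h^\pi:\pi\in\Gamma^k\}\subseteq L_2(\mu)$, and let $V$ be its span.
The Johnson--Lindenstrauss lemma gives $d=O(k\log(2/\tau))$ and a map $E:H\to\R^d$ that multiplies each pairwise distance by a factor in $[1/2,1]$.
By Kirszbraun's theorem, $E$ extends to a $1$-Lipschitz map on $V$.

Let $c$ be the target, and let $\bar c$ be its orthogonal projection onto $V$.
Some $h^*\in H$ has error at most $\eps$, so $\|\bar c-h^*\|\le\|c-h^*\|\le2\sqrt\eps$.
The coordinates of $\bar c$ in an orthonormal basis of $V$ are means of finitely many bounded functions of $(x,y)$.
We can therefore estimate $E(\bar c)$ to any precision with any confidence.
Rounding the estimate gives a point $u$ within $\sqrt\eps$ of $E(\bar c)$, from a list of at most $d+1$ such points.

Output the $h\in H$ for which $E(h)$ is nearest to $u$, breaking ties by a fixed rule.
Since $\|u-E(h^*)\|\le3\sqrt\eps$, we have $\|E(h)-E(h^*)\|\le6\sqrt\eps$ and $\|h-h^*\|\le12\sqrt\eps$.
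The error of $h$ is $\|h-c\|^2/4\le(14\sqrt\eps)^2/4=49\eps$.
\end{proof}

For the lower bound, consider the $d$-dimensional thresholds of \cite{DPVV}.
Here $\mu$ is uniform on $[0,1]^d$, and for $\theta\in[0,1]^d$ the concept $c_\theta$ is positive exactly on $\{x:x_i\le\theta_i\text{ for all }i\}$.
Dixon et al.\ showed that this class needs lists of size $d+1$.
We show that adaptive queries can carry out the bisection method of \cite{KNU} on it.

\begin{theorem}[Formal Statement of Theorem~\ref{res:fixed}, Lower Bound]
Let $k\ge3$ and $d=2^{k-2}-1$.
For every $\eps\in(0,1/(12d)]$, there is a $\tau>0$ such that a $(k,\tau)$-SQ algorithm learns $d$-dimensional thresholds to error $\eps$ under $\mu$.
The list complexity of this goal is at least $2^{k-2}$.
\end{theorem}

\begin{proof}
\emph{The learner:}
The first query estimates $\mathrm{vol}(\theta)=\prod_i\theta_i$ to within $\eps/4$.
If the answer is at most $3\eps/4$, output the constant $-1$.
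Otherwise, $\theta$ lies in $B=[\eps/2,1]^d$.

For any continuous $F:B\to\R$ and any $\gamma>0$, one query now estimates $F(\theta)$ to within $\gamma$.
To see this, choose a polynomial $p$ within $\gamma/2$ of $F/\mathrm{vol}$ on $B$, and let $\varphi=\partial_1\cdots\partial_d(\mathrm{vol}\cdot p)$.
The product $\mathrm{vol}\cdot p$ vanishes whenever a coordinate is zero, so
\[
\E\bigl[\mathbf 1\{y=+1\}\,\varphi(x)\bigr]=\mathrm{vol}(\theta)\,p(\theta),
\]
which is within $\gamma/2$ of $F(\theta)$.
It suffices to scale $\varphi$ into $[-1,1]$ and take a small enough tolerance.

Let $\kappa=\eps/d$ and $r=\kappa/(2(d+1))$.
For $j=0,\dots,d$, let $f_j(\theta)$ be the least distance from a coordinate of $\theta$ to the grid $\kappa(\mathbb Z+j/(d+1))$.
Each coordinate is at distance less than $r$ from at most one of these $d+1$ grids, so $\max_jf_j(\theta)\ge r$.
Split the indices into two halves, estimate the difference between their maxima to within $r/(2(k-2))$, and keep the half that the answer favors.
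After $k-2$ such queries, one index $j$ remains, and $f_j(\theta)\ge r/2$.

The set $B\cap\{f_j\ge r/2\}$ is a finite union of disjoint closed boxes of side at most $\kappa$.
Number the boxes, and extend the box number to a continuous function on $B$.
A final query estimates this function to within $1/3$, which identifies the box containing $\theta$.
Any $\theta'$ in that box gives error at most $\|\theta-\theta'\|_1\le\eps$.
The algorithm makes $k$ queries, chosen from a finite set, so a single positive tolerance suffices.

\emph{The lower bound:}
Let $K=[1-1/d,1]^d$, and let $O_h$ be the set of $\theta\in K$ on which $h$ has error below $2\eps$.
Concepts on opposite faces of $K$ disagree with probability at least $d^{-1}(1-1/d)^{d-1}>1/(3d)\ge4\eps$.
So no $O_h$ meets two opposite faces.
Lemma~\ref{lem:cover} and Lebesgue's theorem give list complexity at least $d+1=2^{k-2}$.
\end{proof}

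\end{document}
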